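\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\jh}{\widehat\jmath}

\title{Uniform consistency and limiting allocations of a response-adaptive design based on a weighted information measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted-information design of Caruso and Mozgunov seeks the treatment whose mean response is closest to a clinical target. Its consistency and limiting allocation ratios were obtained for fixed means, by arguments which need every mean to differ from the target. We make selection and allocation results uniform over all vectors of means, including ties and arms on the target. We assume a tuning parameter $\kappa>1/2$, a fixed number of arms and burn-in size, known variances, and standardized errors with a common continuous law and a finite third moment. With $N$ patients, the selection is uniformly accurate on the scale $N^{1/2-\kappa}$ if $\kappa<1$, and $(2\log\log N/N)^{1/2}$ if $\kappa\geq1$. On this scale we find the exact limit of the worst-case error probability, at every continuity point of the limit. We also give an explicit random allocation which approximates the actual one uniformly in the means. For $\kappa>1$ it yields a sharp sample size threshold for the known ratios. Finally, we show that adding the posterior entropy to the criterion preserves these ratios and gives the optimal uniform accuracy $N^{-1/2}$.
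\end{abstract}

\section{Introduction}

In some early-phase trials the aim is to bring a biomarker to a prescribed level $\gamma$, because lower values signal a lack of efficacy and higher values signal toxicity. The best of $K$ treatments is then the one whose mean $\mu_j$ minimizes $d_j=|\mu_j-\gamma|$. Building on \citet{mj}, \citet{cm} proposed for this problem the response-adaptive design WE$(p,\kappa)$, in which each patient goes to the arm with the largest weighted information gain. Their main results concern $\kappa>1/2$. They state that the arms are ranked and selected consistently (their Theorem 2) and identify the limiting allocation ratios (their Theorem 3).

These results hold the means fixed while the trial size $N$ grows. A trial has to be planned before the means are known, so one would like a guarantee which holds for all of them at once, in the tradition of \citet{bech}. The distinction matters here. The existing arguments require $d_j>0$ for every arm, whereas the investigator hopes that some treatment is at, or very near, the target. For $\kappa<1$, consistency of the ranking can in fact fail in that case (Proposition \ref{pr:counter}).

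In this work, we strengthen the selection and allocation results so that they hold uniformly over $\bm\mu\in\mathbb R^K$. We keep $\kappa>1/2$, the number of arms, the burn-in and the known variances fixed, and we relax normality to a common continuous error law with a finite third moment. Theorem \ref{th:select} gives the exact scale on which the selection is uniformly accurate, and the limiting worst-case error probability on that scale. Theorem \ref{th:alloc} describes the allocation for every vector of means. Near the target, the arms are served in a random order, and the best arm may still be waiting when the trial ends. As a result, no choice of $p$ and $\kappa>1/2$ is uniformly accurate on the scale $N^{-1/2}$. Theorem \ref{th:corrected} shows that a small change of the criterion achieves this scale with the same limiting ratios.

The closest work outside the clinical literature is on thresholding bandits, where one has to find the sign of each $\mu_j-\gamma$. With equal variances, the limit $\kappa=\infty$ of WE$(p,\kappa)$ is the sampling rule of the APT algorithm of \citet{lgc}, with zero precision. Their error bound contains an iterated-logarithm term. \citet{odgp} improved the constant in its exponent, and \citet{tao} avoided the iterated logarithm by adding a logarithm of the sample size to the index. We borrow this last device in Section \ref{sec:corrected}. These papers bound sign errors and do not give the limit laws studied here. Selection of the arm closest to a threshold at a fixed confidence level was studied by \citet{gar}. Our use of first-passage times of the indices follows \citet{tao}, \citet{odgp} and \citet{lfh}. In describing the allocation over all regimes of the means we follow \citet{kz}, who did so for the two-armed UCB rule, where the limit is deterministic.

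\section{Methodology}

\subsection{Model assumptions}
\label{sec:model}

There are $K\geq2$ arms, and the $k$-th response on arm $j$ is $X_{k,j}=\mu_j+\sigma_je_{k,j}$, with $\sigma_j>0$ known. The errors $e_{k,j}$ are iid with a continuous distribution function, mean $0$, variance $1$ and a finite third absolute moment. Normal errors give the model of \citet{cm}. Let $\bar x_j(n)$ be the mean of the first $n$ responses on arm $j$, and put
\[
Z_j(n)=\frac{\sqrt n\,(\bar x_j(n)-\gamma)}{\sigma_j},\qquad
\xi_j(n)=\frac{\sqrt n\,(\bar x_j(n)-\mu_j)}{\sigma_j},\qquad d_{\min}=\min_jd_j .
\]
Throughout, $K$, the $\sigma_j$, the error law, the burn-in size $B\geq1$ and the parameters $p\in\mathbb R$ and $\kappa>1/2$ are fixed. Limits are taken as $N\to\infty$. The means may depend on $N$ unless we say that they are fixed.

\subsection{Allocation rule}

After $n$ responses, the information gain of arm $j$ \citep[Theorem 1]{cm} is
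\begin{equation}
\label{eq:gain}
\Delta_j(n)=\tfrac12r_j(n)-\tfrac12r_j(n)^2Z_j(n)^2,\qquad r_j(n)=\bigl(1+\sigma_j^{p-2}n^{1-\kappa}\bigr)^{-1}.
\end{equation}
WE$(p,\kappa)$ gives $B$ patients to each arm, and each later patient to the arm whose current gain is largest. Let $N_j$ be the final size of arm $j$ and $\widehat d_j=|\bar x_j(N_j)-\gamma|$. The arms are ranked by $\widehat d_j$, and the selected arm $\jh$ is the one with the smallest $\widehat d_j$.

Put $c_j=(1+\sigma_j^{p-2})^{-1}$ if $\kappa=1$ and $c_j=1$ if $\kappa>1$. Define
\[
(\omega,\,Q_j,\,\Lambda_N)=\begin{cases}\bigl(2\kappa-1,\ \sigma_j^{2(1-p)},\ 1\bigr)&\kappa<1,\\[2pt] \bigl(1,\ c_j^2/\sigma_j^2,\ 2\log\log N\bigr)&\kappa\geq1,\end{cases}
\qquad a_N=\Bigl(\frac{\Lambda_N}{N^\omega}\Bigr)^{1/2}.
\]
When $d_{\min}>0$, the limiting ratios of \citet{cm} form the probability vector
\begin{equation}
\label{eq:ratios}
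\tilde\rho_j\propto(Q_jd_j^2)^{-1/\omega}.
\end{equation}
For $\kappa=1$ this is the expression in their proof; a square is missing from their printed statement.

\subsection{Entry levels}

Poor early responses can push the index $-2\Delta_j$ of a good arm to a high value. The arm then receives no patient until all the other indices have passed that value. We describe this effect by an \emph{entry level} $E_j$ for each arm.

For $\kappa<1$, let
\[
E_j=\sup_{n\geq B}\bigl\{r_j(n)^2\xi_j(n)^2-r_j(n)\bigr\}
\]
if this supremum is positive, and $E_j=-\infty$ otherwise. These variables are independent, and $E_j<\infty$ by the law of the iterated logarithm. For $\kappa\geq1$, let $E_j=c_j^2\Lambda_N$.

Order the arms by increasing entry level, breaking ties uniformly at random, and write $j\prec i$ if $j$ comes before $i$. For $\kappa>1$ this is simply a uniformly random order. Finally, with $x_+=\max(x,0)$, put
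\begin{equation}
\label{eq:R}
R_i=\Bigl(\frac{(E_i)_+}{\Lambda_N}\Bigr)^{1/2}\Bigl(\sum_{j\prec i}Q_j^{-1/\omega}\Bigr)^{\omega/2}.
\end{equation}
The law of $R_i$ depends neither on $N$ nor on the means.

\subsection{Uniformly consistent selection of the ``best'' arm}

For a margin $\epsilon>0$, the worst-case probability of an unacceptable selection is
\[
\Err_N(\epsilon)=\sup_{\bm\mu\in\mathbb R^K}\P_{\bm\mu}\bigl(d_{\jh}>d_{\min}+\epsilon\bigr).
\]
Theorem \ref{th:select} determines its behaviour on the scale $a_N$.

\begin{theorem}
\label{th:select}
Under the assumptions of Section \ref{sec:model}, the design WE$(p,\kappa)$ with $\kappa>1/2$ satisfies, for every $x>0$,
\[
\max_i\P(R_i>x)\leq\liminf_{N\to\infty}\Err_N(xa_N)\leq\limsup_{N\to\infty}\Err_N(xa_N)\leq\max_i\P(R_i\geq x).
\]
The outer terms are equal for all $x>0$ if $\kappa<1$, and for all but finitely many $x$ if $\kappa\geq1$.
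\end{theorem}

The proofs are collected in the Supplementary Material. The proof of Theorem \ref{th:select} also identifies least favourable scenarios: one arm is on the target, and the others lie just outside the margin. The theorem shows which margins a trial can guarantee.

\begin{corollary}
\label{co:select}
In the setting of Theorem \ref{th:select}, let $\epsilon_N>0$.
\begin{enumerate}[(i)]
\item If $\epsilon_N/a_N\to\infty$, then $\Err_N(\epsilon_N)\to0$. For $\kappa<1$ and normal errors the converse also holds, so that $\Err_N(\epsilon_N)\to0$ if and only if $N^{\kappa-1/2}\epsilon_N\to\infty$.
\item Let $\kappa>1$ and $v=\sum_j\sigma_j^2-\min_j\sigma_j^2$. If $\liminf N\epsilon_N^2/(2\log\log N)>v$, then $\Err_N(\epsilon_N)\to0$. If $\limsup N\epsilon_N^2/(2\log\log N)<v$, then $\liminf\Err_N(\epsilon_N)\geq1/K$.
\item If $\kappa>1$, all $\sigma_j$ equal $\sigma$, and $x>0$ is such that $x^2$ is not an integer, then $\Err_N(x\sigma a_N)\to(1-\lceil x^2\rceil/K)_+$.
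\end{enumerate}
\end{corollary}

With a constant margin, part (i) gives consistent selection for every fixed vector of means, whether or not there are ties or arms on the target. It also quantifies the cost of a small $\kappa$. The value $\kappa=0.55$, which \citet{cm} choose for patient benefit when $p=1$, corresponds to $a_N=N^{-0.05}$.

Consistency of the whole ranking does not extend in the same way.

\begin{proposition}
\label{pr:counter}
Let $1/2<\kappa<1$ and $K\geq3$, let the errors be normal, and fix means with $0=d_1<d_2<\dots<d_K$. With positive probability, WE$(p,\kappa)$ assigns every patient after the burn-in to arm $1$, and $\widehat d_3<\widehat d_2$ for all $N\geq KB$.
\end{proposition}

Thus, for $\kappa<1$, Theorem 2 of \citet{cm} needs the further assumption $d_{\min}>0$. Corollary \ref{co:alloc} below extends its ranking statement to means which approach the target and each other.

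\subsection{Uniform asymptotics of the allocation proportions}

For $x>0$, define the noise-free index
\[
f_j(x)=\begin{cases}Q_jd_j^2x^\omega-\sigma_j^{2-p}x^{\kappa-1}&\kappa<1,\\ Q_jd_j^2x&\kappa\geq1.\end{cases}
\]
The \emph{quota} of arm $j$ at level $\lambda$ is $q_j(\lambda)=\sup\{y\in(0,1]:f_j(Ny)\leq\lambda\}$, with $\sup\emptyset=0$. We raise the level until the quotas of the arms which have entered fill the trial, and then serve the arms in order:
\begin{equation}
\label{eq:star}
\lambda^*=\min\Bigl\{\lambda:\sum_{j:E_j\leq\lambda}q_j(\lambda)\geq1\Bigr\},\qquad
\rho_j^*=\min\Bigl\{q_j(\lambda^*),\Bigl(1-\sum_{i\prec j}q_i(\lambda^*)\Bigr)_+\Bigr\}.
\end{equation}

\begin{theorem}
\label{th:alloc}
Consider WE$(p,\kappa)$ with $\kappa>1/2$, under the assumptions of Section \ref{sec:model}. For each $N$, the random order $\prec$ can be constructed jointly with the errors, without reference to $\bm\mu$, so that
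\[
\sup_{\bm\mu\in\mathbb R^K}\Ex_{\bm\mu}\max_j\Bigl|\frac{N_j}{N}-\rho_j^*\Bigr|\longrightarrow0 .
\]
\end{theorem}

The next corollary explains when $\bm\rho^*$ reduces to the ratios \eqref{eq:ratios}. We say that the distances have a \emph{fixed profile} if they are positive and the ratios $d_i/d_j$ do not depend on $N$. In that case $\tilde{\bm\rho}$ does not depend on $N$ either.

\begin{corollary}
\label{co:alloc}
Consider the setting of Theorem \ref{th:alloc}.
\begin{enumerate}[(i)]
\item If $d_{\min}/a_N\to\infty$, then $N_j/N-\tilde\rho_j\to0$ in probability for all $j$. Suppose in addition that $d_1<\dots<d_K$ and that $(d_i-d_j)^2\max\{1,N(d_1/d_i)^{2/\omega}\}\to\infty$ for all $j<i$. Then the ranking is correct with probability tending to one.
\item Let $\kappa>1$ and $H=\sum_j\sigma_j^2/d_j^2\in(0,\infty]$. If $N\geq2H\log\log N$, then $\bm\rho^*=\tilde{\bm\rho}$. Otherwise, $N\bm\rho^*$ is obtained by visiting the arms in a uniformly random order and giving arm $j$ a total of $2\sigma_j^2d_j^{-2}\log\log N$ patients, until none is left. If the profile is fixed and $2H\log\log N/N\to\theta\in[0,\infty]$, then $(N_j/N)_j\to\tilde{\bm\rho}$ in probability if and only if $\theta\leq1$.
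\item Let $\kappa<1$, with normal errors and a fixed profile. Then $(N_j/N)_j\to\tilde{\bm\rho}$ in probability if and only if $N^{\kappa-1/2}d_{\min}\to\infty$.
\end{enumerate}
\end{corollary}

For fixed means with $d_{\min}>0$, part (i) returns the ranking consistency of \citet{cm}, and their ratios as limits in probability. All proofs for $\kappa>1$ remain valid when $r_j\equiv1$, so part (ii) also describes the allocation of APT with zero precision and equal variances.

\section{An entropy-corrected allocation rule}
\label{sec:corrected}

The accuracy $a_N$ is worse than $N^{-1/2}$ because an arm with few patients can be kept waiting for too long. To prevent this, we add to the gain \eqref{eq:gain} the Shannon entropy $\frac12\log(2\pi e\sigma_j^2/n)$ of the normal posterior for $\mu_j$. Let WE$^+(p,\kappa)$ be the design which maximizes this sum, with the same burn-in and final selection as before. The correction is the logarithmic term of \citet{tao}, written as an entropy. It does not require knowledge of $N$.

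\begin{theorem}
\label{th:corrected}
Under the assumptions of Section \ref{sec:model}, WE$^+(p,\kappa)$ with $\kappa>1/2$ has the following properties.
\begin{enumerate}[(i)]
\item For any fixed means, every arm is sampled infinitely often. If the $d_j$ are distinct, then almost surely the ranking is correct for all large $N$.
\item For fixed means with $d_{\min}>0$, $N_j/N\to\tilde\rho_j$ almost surely.
\item $\Err_N(\epsilon_N)\to0$ whenever $\sqrt N\epsilon_N\to\infty$.
\end{enumerate}
\end{theorem}

The rate in (iii) cannot be improved. For normal errors, a standard two-point argument, recalled after the proof, gives
\begin{equation}
\label{eq:lower}
\Err_N(\epsilon)\geq\tfrac14\exp\bigl(-2N\epsilon^2/\min_j\sigma_j^2\bigr)
\end{equation}
for every design and selection rule. The slower rates of Theorem \ref{th:select} are therefore not a necessary price of the ratios \eqref{eq:ratios}.

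\section{Discussion and future directions}

For $\kappa>1/2$, we described the selection and allocation of WE$(p,\kappa)$ uniformly over the means. The least favourable scenarios are those in which the treatments are all close to the target. There the allocation stays random in the limit, and $\kappa$ determines the margin which a large trial can guarantee. The order of this margin improves as $\kappa$ increases to $1$ and stays the same afterwards. Under WE$^+(p,\kappa)$, the parameter $\kappa$ can be used to skew the limiting allocation without affecting this order.

Our results are asymptotic, with $K$ and $B$ fixed. Limits involving $\log\log N$ are approached slowly, so they should not replace simulation when a small trial is calibrated, and we have not studied the finite-sample performance of WE$^+(p,\kappa)$. Estimated variances, co-primary endpoints and a burn-in growing with $N$ are natural subjects for further work.

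\clearpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Preliminary results}

\subsection{Notation and classical tools}

The positive constants $c,C$ may change from line to line and never depend on $N$ or $\bm\mu$. We always take $N$ large, and ``whp'' means with probability tending to one. To prove a limit uniformly in $\bm\mu$, it suffices to prove it along a subsequence of any given sequence of means. We may therefore assume, when convenient, that each $d_j/a_N$ is either bounded or tends to infinity.

Put $W_j(n)=\sqrt n\,\xi_j(n)=\sum_{k\leq n}e_{k,j}$. Doob's inequality and the Marcinkiewicz--Zygmund inequality give
\begin{equation}
\label{eq:third}
\Ex\max_{n\leq m}|W_j(n)|^3\leq Cm^{3/2},\qquad\text{hence}\qquad\Ex\max_{m\leq n\leq2m}|\xi_j(n)|^3\leq C .
\end{equation}
Since sample means form a reversed martingale,
\begin{equation}
\label{eq:reverse}
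\P\Bigl(\sup_{n\geq m}|\bar x_j(n)-\mu_j|>u\Bigr)\leq\frac{\sigma_j^2}{mu^2}.
\end{equation}
We also use the theorem of \citet{de}. For iid errors with mean $0$, variance $1$ and a finite third absolute moment,
\[
\sqrt{2\log\log m}\,\max_{n\leq m}|\xi_j(n)|-2\log\log m-\tfrac12\log\log\log m
\]
converges in law to a shifted Gumbel variable. On squaring, there are constants $b_m\sim2\log\log m$ such that
\begin{equation}
\label{eq:DE}
\max_{n\leq m}\xi_j(n)^2-b_m\quad\text{converges in law to a continuous distribution.}
\end{equation}

Write
\[
g_j(n)=nr_j(n)^2/\sigma_j^2,\qquad s_j(n)=\sqrt{g_j(n)}\,d_j,\qquad y_j(n)=r_j(n)|Z_j(n)|=\sqrt{g_j(n)}\,|\bar x_j(n)-\gamma| .
\]
Then $|y_j(n)-s_j(n)|\leq r_j(n)|\xi_j(n)|$. Since $\sqrt n\,r_j(n)=(n^{-1/2}+\sigma_j^{p-2}n^{1/2-\kappa})^{-1}$, the function $g_j$ is increasing, and $g_j(n)\sim Q_jn^\omega$.

The design samples the arm with the smallest index $I_j(n)=-2\Delta_j(n)=y_j(n)^2-r_j(n)$. Almost surely, the indices of two different arms never share a value. Let
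\[
\bar I_j(n)=\max_{B\leq m\leq n}I_j(m),\qquad V=\max_j\max_{B\leq n\leq N}r_j(n)|\xi_j(n)| .
\]
For $\kappa<1$, the law of the iterated logarithm gives $r_j(n)\xi_j(n)^2\to0$ almost surely. Together with \eqref{eq:DE}, this shows that $V=O_P(\sqrt{\Lambda_N})$ for every $\kappa$. For $B\leq n\leq N$,
\begin{equation}
\label{eq:crude}
(s_j(n)-V)_+^2-1\leq I_j(n)\leq\bar I_j(n)\leq(s_j(n)+V)^2 .
\end{equation}

\subsection{The actual and the approximating allocation}

Let $L$ be the maximum, over the times $t=KB,\dots,N$, of the smallest current index after $t$ patients. Let $\tau_i(\lambda)=\inf\{n\geq B:I_i(n)>\lambda\}$. The next lemma is the first-passage description of an index rule used by \citet{tao}, \citet{odgp} and \citet{lfh}.

\begin{lemma}
\label{le:level}
For every arm $j$, $I_j(n)\leq L$ for $B\leq n<N_j$, and $\bar I_j(N_j)\geq L$. If $I_j(N_j)<L$, then $L=\bar I_j(N_j)$ and, almost surely, $N_i=\tau_i(L)$ for all $i\neq j$.
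\end{lemma}

\begin{proof}
An arm has the smallest index whenever it is sampled, which gives the first claim. At the last time $t^*$ at which the smallest index equals $L$, all indices are at least $L$, which gives the second. After $t^*$ the smallest index is always below $L$. So, if $t^*<N$, the arm which receives patient $t^*+1$ receives all later patients, and the other indices stay at or above $L$. If $I_j(N_j)<L$, this arm must be $j$. The last claim follows, because $L$ is then a value of $I_j$ and hence not a value of any other index.
\end{proof}

The quotas $q_j$ are nondecreasing. For $\kappa<1$ they are continuous on $\mathbb R$ and vanish at $-\infty$. For $\kappa\geq1$ they are continuous on $(0,\infty)$, which contains all entry levels. Hence $\lambda^*$ in \eqref{eq:star} is well defined and finite, and
\begin{equation}
\label{eq:fill}
\sum_{j:E_j<\lambda^*}q_j(\lambda^*)\leq1\leq\sum_{j:E_j\leq\lambda^*}q_j(\lambda^*).
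\end{equation}
It follows that $\sum_j\rho_j^*=1$, and that:
\begin{enumerate}
\item[(P1)] if $\rho_j^*>0$, then $E_j\leq\lambda^*$ and $f_j(N\rho_j^*)\leq\lambda^*$;
\item[(P2)] if $\rho_i^*=q_i(\lambda^*)$, then $f_i(Ny)>\lambda^*$ for all $y\in(\rho_i^*,1]$;
\item[(P3)] if $\rho_i^*<q_i(\lambda^*)$, then $E_i\geq\lambda^*$, and $j\prec i$ for every $j\neq i$ with $\rho_j^*>0$.
\end{enumerate}
For (P3), note that the quotas of $i$ and its predecessors then add up to more than $1$, and use the left inequality in \eqref{eq:fill}.

\subsection{The running maximum of an index}

For $\kappa<1$, put $m_N=\lceil\log N\rceil$ and $\tilde E_j=E_j$. For $\kappa\geq1$, put
\[
m_N=\lfloor N/(\log N)^8\rfloor,\qquad Y_j=\max_{n\leq m_N}\xi_j(n)^2,\qquad\tilde E_j=c_j^2Y_j-c_j,
\]
and break ties in the order $\prec$ by increasing $Y_j$. This is a uniformly random tie-break, since the $Y_j$ are iid and have no atoms. It is the construction meant in Theorem \ref{th:alloc}; for $\kappa<1$, ties occur only at $-\infty$ and are broken independently. In both cases $m_Na_N^2\to0$.

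For $\eta\in(0,1)$ and $\delta>0$, put $\beta=(1+\eta)^\omega$, and let $G$ be the event that, for all arms $i,j$:
\begin{enumerate}
\item[(G1)] $\max\{\tilde E_j-\delta,f_j((1-\eta)n)\}\leq\bar I_j(n)\leq\max\{\tilde E_j+\delta,f_j((1+\eta)n)\}$ for $\eta N\leq n\leq N$;
\item[(G2)] $\bar I_j(m_N)\geq\tilde E_j-\delta$ if $d_j=0$;
\item[(G3)] $E_j/\beta<\tilde E_j-\delta$ and $\tilde E_j+\delta<\beta E_j$ if $E_j$ is finite;
\item[(G4)] $\tilde E_j+\delta<\tilde E_i-\delta$ if $j\prec i$ and $E_i$ is finite.
\end{enumerate}

\begin{lemma}
\label{le:good}
For every $\eta\in(0,1)$, $\lim_{\delta\downarrow0}\limsup_N\sup_{\bm\mu}\P_{\bm\mu}(G^c)=0$.
\end{lemma}

\begin{proof}
Conditions (G3) and (G4) do not involve $\bm\mu$. For $\kappa<1$, a finite entry level is positive and is attained by one of countably many variables without atoms. The finite levels are therefore almost surely distinct, and both conditions hold with probability tending to one as $\delta\downarrow0$. For $\kappa\geq1$, \eqref{eq:DE} gives $\tilde E_j/E_j\to1$ in probability. This settles (G3), and (G4) when $c_i\neq c_j$. When $c_i=c_j$, (G4) can fail only if $|Y_i-Y_j|\leq2\delta/c_i^2$, and $Y_i-Y_j$ has a continuous limit law by \eqref{eq:DE}.

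It remains to show that (G1) and (G2) hold whp for fixed $\delta$. We drop the subscript $j$.

\emph{Case 1: $d/a_N\to\infty$.} Uniformly in $\eta N\leq n\leq N$, we have $s(n)^2/\Lambda_N\to\infty$ and $f((1\pm\eta)n)/s(n)^2\to(1\pm\eta)^\omega$. By \eqref{eq:crude}, $\bar I(n)/s(n)^2\to1$ in probability, uniformly in the same range. Since $\tilde E_+=O_P(\Lambda_N)$, (G1) holds whp.

\emph{Case 2: $d=O(a_N)$ and $\kappa<1$.} For $\theta\in(0,1)$ and real $a,b$,
\[
(1-\theta)a^2-b^2/\theta\leq(a+b)^2\leq(1+\theta)a^2+(1+1/\theta)b^2 .
\]
Also $r(n)^2\xi(n)^2=o(r(n))$ almost surely. So, for all $n$ beyond a random point which does not depend on the mean,
\[
(1-\theta)g(n)d^2-(1+\theta)r(n)\leq I(n)\leq(1+\theta)g(n)d^2-(1-\theta)r(n).
\]
Take $\theta$ small and use $g(n)\sim Qn^\omega$ and $r(n)\sim\sigma^{2-p}n^{\kappa-1}$. We obtain a random $n_0\geq B$, free of the mean, such that
\[
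f((1-\eta)n)\leq I(n)\leq f((1+\eta)n)\qquad(n\geq n_0).
\]
As $f$ is increasing, the same bounds hold for $\max_{n_0\leq m\leq n}I(m)$. With $d=0$ they show that the terms defining $E$ are negative from $n_0$ on. Since $d\to0$, $\bar I(n_0)$ converges almost surely to $E$ if $E$ is finite, and to a negative number otherwise. In the second case it is eventually below $f((1+\eta)n)$ for all $n\geq\eta N$, because $f(x)\geq-\sigma^{2-p}x^{\kappa-1}$. This proves (G1) and (G2).

\emph{Case 3: $d=O(a_N)$ and $\kappa\geq1$.} For $n\leq m_N$ we have $|Z(n)-\xi(n)|\leq C\sqrt{\Lambda_N}/(\log N)^4$, so $Z(n)^2-\xi(n)^2=o_P(1)$ uniformly. By \eqref{eq:DE}, both squares are $o_P(\Lambda_N)$ uniformly in $n\leq\log N$, whereas $Y/\Lambda_N\to1$ in probability. For $n>\log N$ we have $|r(n)-c_j|=o(1/\Lambda_N)$ uniformly. Hence $\bar I(m_N)=\tilde E+o_P(1)$, which gives (G2).

The range $[m_N,N]$ is covered by $O(\Lambda_N)$ dyadic blocks, so \eqref{eq:third} gives
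\begin{equation}
\label{eq:late}
\max_{m_N\leq n\leq N}|\xi(n)|=O_P(\Lambda_N^{1/3}).
\end{equation}
Since $f(N)=O(\Lambda_N)$, we get $I(n)=f(n)+o_P(\Lambda_N)$ uniformly on this range. Therefore, uniformly in $\eta N\leq n\leq N$,
\[
\bar I(n)=\max\{\tilde E+o_P(1),\,f(n)+o_P(\Lambda_N)\}.
\]
Recall that $f$ is linear here. Whp, the last error is at most $\eta f(n)$ for all $n$ with $f(n)\geq E/4$. For the other $n$, whp the second entry of the maximum and both values $f((1\pm\eta)n)$ are below $E/2<\tilde E-\delta$. This proves (G1).
\end{proof}

\subsection{The sample size of the selected arm}

The trial might end just when the sample mean of a little-used arm passes close to $\gamma$. The next two lemmas show that this is unlikely, uniformly in the means. Put $D_N=\sqrt N\,a_N$, which tends to infinity.

\begin{lemma}
\label{le:anti}
For every $A>0$ there is a constant $C$ such that, for all large $N$, all $\bm\mu$ and $j$, and all integers $\nu\geq B$ and $1\leq m\leq N/K$,
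\[
\P_{\bm\mu}\bigl(I_j(N_j)<L,\ L=\bar I_j(\nu)\leq A\Lambda_N,\ N_j\leq m\bigr)\leq C(D_Nm/N)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on the whole response sequence of arm $j$. This fixes $\lambda=\bar I_j(\nu)$, and we may assume $\lambda\leq A\Lambda_N$. By Lemma \ref{le:level}, the event implies $N-m\leq\sum_{i\neq j}\tau_i(\lambda)\leq N$. Some term of this sum is then at least $N/K$. The terms are independent, so we may take a union bound over $i$ and condition on the other terms. It thus suffices to bound
\[
\P\bigl(n_0<\tau_i(\lambda)\leq n_0+w\bigr),\qquad w=m+1,
\]
for every integer $n_0\in[N/K-1,N]$. We drop the subscript $i$.

Put $b(n)=\sqrt{(\lambda+r(n))_+}/r(n)$. On $[n_0,n_0+w]$ we have $1/r(n)\leq CD_N/\sqrt{\Lambda_N}$, and so $b(n)\leq CD_N$. Also $r(n)/r(n_0)=1+O(w/N)$, because $|d\log r/d\log n|\leq|\kappa-1|$. Hence
\[
|b(n)-b(n_0)|\leq b(n_0)\Bigl|\frac{r(n_0)}{r(n)}-1\Bigr|+\frac{|r(n)-r(n_0)|^{1/2}}{r(n)}\leq C(z+\sqrt z),\qquad z=\frac{D_Nw}{N}.
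\]
Let $D=\sqrt{n_0}\,d/\sigma$ and $M=n_0^{-1/2}\max_{n_0\leq n\leq n_0+w}|W(n)-W(n_0)|$. The variable $M$ is independent of $Z(n_0)$, and $\Ex M\leq C\sqrt{w/N}$. On our event, $|Z(n_0)|\leq b(n_0)$, while $|Z(n)|\geq b(n)$ for some $n\in(n_0,n_0+w]$. Comparing $\sqrt n\,Z(n)$ with $\sqrt{n_0}\,Z(n_0)$ gives
\[
b(n_0)-C(z+\sqrt z)-Dw/n_0-M\leq|Z(n_0)|\leq b(n_0).
\]
By the Berry--Esseen theorem, we may replace $Z(n_0)$ by a normal variable with mean $\pm D$ and variance $1$, at a cost $CN^{-1/2}$. On $[0,b(n_0)]$, the density of its absolute value is at most $1$, and at most $e^{-D^2/8}$ if $D>2b(n_0)$. Since $De^{-D^2/8}\leq2$, the term $Dw/n_0$ contributes at most $(2b(n_0)+2)w/n_0\leq Cz$ in either case. The probability is therefore at most $\min\{1,C(z+\sqrt z)\}\leq C\sqrt z$.
\end{proof}

\begin{lemma}
\label{le:selected}
For every $A>0$, $\sup_{\bm\mu}\P_{\bm\mu}(N_{\jh}\leq Aa_N^{-2})\to0$. Moreover, if $d_{\min}/a_N\to\infty$, then whp $N_j\geq cN(d_{\min}/d_j)^{2/\omega}$ for all $j$.
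\end{lemma}

\begin{proof}
Let $k$ be a most sampled arm, so that $N_k\geq N/K$. Lemma \ref{le:level} and \eqref{eq:crude} give, for all $j$,
\begin{equation}
\label{eq:compare}
cN^{\omega/2}d_k\leq s_k(N_k-1)\leq s_j(N_j)+2V+1 .
\end{equation}

Suppose first that $d_{\min}/a_N\to\infty$. Then whp $s_j(N_j)\geq cN^{\omega/2}d_{\min}$ for all $j$, which gives the second claim. Also $|\widehat d_j/d_j-1|\leq V/s_j(N_j)\to0$ in probability. So whp $d_{\jh}\leq2d_{\min}$, and then $N_{\jh}\geq cN>Aa_N^{-2}$.

Suppose now that $d_{\min}=O(a_N)$. Applying \eqref{eq:compare} to a best arm gives $d_k=O_P(a_N)$. Hence $\widehat d_{\jh}\leq\widehat d_k=O_P(a_N)$, by \eqref{eq:reverse}. Lemma \ref{le:level} and \eqref{eq:crude}, applied to a best arm, also give $L_+=O_P(\Lambda_N)$. It is thus enough to show, for all $j$ and $A$, that the event
\[
F=\{N_j\leq Aa_N^{-2},\ \widehat d_j\leq Aa_N,\ L\leq A\Lambda_N\}
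\]
has vanishing probability. On $F$ we have $|Z_j(N_j)|\leq A_1:=A^{3/2}/\sigma_j$. Consequently
\begin{equation}
\label{eq:back}
\frac{\sqrt{N_j}\,d_j}{\sigma_j}\leq A_1+|\xi_j(N_j)|,\qquad
|Z_j(n)|\leq\sqrt{\frac n{N_j}}\bigl(A_1+|\xi_j(N_j)|\bigr)+|\xi_j(n)|\quad(n\leq N_j).
\end{equation}
We use repeatedly the following consequence of Lemma \ref{le:level}: if $B\leq\nu\leq N_j$ and $I_j(n)<L$ for all $n\in[\nu,N_j]$, then $L=\bar I_j(\nu)$. Note also that the bound of Lemma \ref{le:anti} tends to zero for $m=\lceil Aa_N^{-2}\rceil=\lceil AN/D_N^2\rceil$.

\emph{Case $\kappa<1$.} For a large fixed $\nu$, the event
\[
\sup_{n\geq\nu}\sqrt{r_j(n)}\,\bigl(A_1+|\xi_j(n)|\bigr)\leq\tfrac14
\]
has probability as close to one as we wish, and we work on it. The event $F\cap\{N_j\leq\nu\}$ requires $|\bar x_j(n)-\gamma|\leq Aa_N$ for some $n\leq\nu$. Its probability vanishes, since each $W_j(n)$ has a uniformly continuous distribution function.

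On $F\cap\{N_j>\nu\}$, use \eqref{eq:back} and the fact that $nr_j(n)$ increases. They give $r_j(n)Z_j(n)^2\leq1/4$ for $\nu\leq n\leq N_j$. As $r_j$ decreases and $N_j=o(N)$, for these $n$ we have
\[
I_j(n)\leq-\tfrac34r_j(N_j)<-r_k(N_k-1)\leq I_k(N_k-1)\leq L .
\]
Thus $L=\bar I_j(\nu)$, and Lemma \ref{le:anti} completes this case.

\emph{Case $\kappa\geq1$.} Apply (G1) and (G3) to arm $k$, with $\eta=1/(2K)$. By Lemma \ref{le:good}, whp $L\geq\bar I_k(N_k-1)\geq c\Lambda_N$. On $F\cap\{N_j>m_N\}$, \eqref{eq:late} and \eqref{eq:back} bound $I_j(n)$ above by $O_P(\Lambda_N^{2/3})$ for $m_N\leq n\leq N_j$. Outside an event of vanishing probability we then have $L=\bar I_j(m_N)$, and Lemma \ref{le:anti} applies.

For $F\cap\{N_j\leq m_N\}$, consider the grid $\nu_0=B$, $\nu_{l+1}=\nu_l+1+\lfloor\nu_l/(\log N)^2\rfloor$. It has $O((\log N)^3)$ points up to $N$. Let
\[
\Omega=\max_{l:\nu_l\leq N}\ \max_{\nu_l\leq n<\nu_{l+1}}\nu_l^{-1/2}|W_j(n)-W_j(\nu_l)| .
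\]
By \eqref{eq:third}, each cell contributes at most $C(\log N)^{-3}$ to $\Ex\Omega^3$, so $\Omega=O_P(1)$. If $\nu_l\leq n\leq N_j<\nu_{l+1}$, the first part of \eqref{eq:back} gives
\[
|Z_j(n)|\leq\sqrt2\,A_1+\frac{A_1+|\xi_j(N_j)|}{(\log N)^2}+2\Omega=O_P(1).
\]
Outside an event of vanishing probability, it follows that $I_j(N_j)<L=\bar I_j(\nu_l)$ for some grid point $\nu_l\leq N$. Lemma \ref{le:anti} with $m=m_N$ and a union bound show that the probability of this is at most
\[
C(\log N)^3(D_Nm_N/N)^{1/2}\leq C\Lambda_N^{1/4}/\log N\to0 .\qedhere
\]
\end{proof}

\section{Proofs}

The proofs follow the order of the statements. That of Theorem \ref{th:select} uses Theorem \ref{th:alloc}, whose proof relies only on Section A.

\subsection{Proof of Theorem \ref{th:select}}

\begin{proof}
\emph{Upper bound.} Fix $x'\in(0,x)$. Take $\eta\in(0,1/(3K))$ so small that
\begin{equation}
\label{eq:eta}
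f_i(3\eta N)\leq f_k(N/K)\quad\text{whenever }d_i\leq d_k .
\end{equation}
Comparing the terms of $f_i$ and $f_k$ one by one shows that this holds for all small $\eta$, whatever $N$ and $\bm\mu$ are. Let $i$ be a best arm and $S=\{j:\rho_j^*>2\eta\}$, so that $\sum_{j\in S}\rho_j^*\geq1-2K\eta$.

By Theorem \ref{th:alloc}, whp every arm in $S$ has at least $\eta N$ patients. By Lemma \ref{le:selected} and \eqref{eq:reverse}, whp and uniformly in $\bm\mu$, we then have $|\widehat d_j-d_j|\leq(x-x')a_N/2$ for all $j\in S\cup\{\jh\}$. Suppose that this holds and that $d_{\jh}>d_{\min}+xa_N$. Since $\widehat d_j\geq\widehat d_{\jh}$, every $j\in S$ satisfies $d_j>d_{\min}+x'a_N$. In particular $i\notin S$.

If $\rho_i^*=q_i(\lambda^*)$, take $k$ with $\rho_k^*\geq1/K$. Then (P1) and (P2) give $f_i(3\eta N)>\lambda^*\geq f_k(N/K)$, which contradicts \eqref{eq:eta}. So (P3) applies: $E_i\geq\lambda^*$, and all arms of $S$ precede $i$. Since $a_N^2N^\omega=\Lambda_N$, (P1) gives, for $j\in S$,
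\[
Q_jx'^2\Lambda_N(\rho_j^*)^\omega\leq f_j(N\rho_j^*)+\zeta_N\leq E_i+\zeta_N .
\]
Here $\zeta_N=\max_j\sigma_j^{2-p}(2\eta N)^{\kappa-1}$ if $\kappa<1$, and $\zeta_N=0$ otherwise. Solving for $\rho_j^*$ and summing over $S$ yields
\[
x'(1-2K\eta)^{\omega/2}\leq R_i+C\sqrt{\zeta_N}.
\]
The upper bound follows on letting $N\to\infty$, then $\eta\downarrow0$ and $x'\uparrow x$.

\emph{Lower bound.} Fix an arm $i$, $x'>x$ and $\eta\in(0,1)$. Choose the means so that $d_i=0$ and $d_j=x'a_N$ for $j\neq i$. Suppose that $G$ holds, that $R_i>0$ (so $E_i$ is finite), and that $N_i>m_N$. For $j\prec i$, put $n_j=\max\{N_j,\lceil\eta N\rceil\}\leq N_j+\eta N$. By (G2), Lemma \ref{le:level} and (G1),
\[
\tilde E_i-\delta\leq\bar I_i(m_N)\leq L\leq\bar I_j(n_j)\leq\max\{\tilde E_j+\delta,f_j((1+\eta)n_j)\}.
\]
By (G4) and (G3), this forces $f_j((1+\eta)n_j)\geq E_i/\beta$. Hence
\[
\frac{n_j}N\geq(1+\eta)^{-2}\Bigl(\frac{E_i}{\Lambda_NQ_jx'^2}\Bigr)^{1/\omega}.
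\]
Summing over $j\prec i$ gives $R_i\leq x'':=x'\{(1+\eta)^2(1+K\eta)\}^{\omega/2}$.

Thus $N_i\leq m_N$ on $G\cap\{R_i>x''\}$. Since $m_Na_N^2\to0$, Lemma \ref{le:selected} shows that $\P(\jh=i,\,N_i\leq m_N)\to0$. Selecting any other arm is an error. Letting $\delta\downarrow0$ in Lemma \ref{le:good}, we get $\liminf_N\Err_N(xa_N)\geq\P(R_i>x'')$. Now let $\eta\downarrow0$ and $x'\downarrow x$.

Finally, the sum in \eqref{eq:R} takes finitely many values. For $\kappa<1$, $E_i$ has no positive atom, so neither has $R_i$. For $\kappa\geq1$, $R_i$ takes finitely many values.
\end{proof}

\subsection{Proof of Corollary \ref{co:select}}

\begin{proof}
The function $\Err_N$ is nonincreasing and each $R_i$ is finite, which gives the first claim of (i). For $\kappa<1$ and normal errors, the $E_i$ are independent and unbounded above, so $\P(R_i>x)>0$ for every $x$. Hence $\Err_N(\epsilon_N)$ stays away from zero along any subsequence on which $\epsilon_N/a_N$ is bounded.

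For $\kappa>1$ we have $R_i^2=\sum_{j\prec i}\sigma_j^2\leq v$. Equality holds with probability $1/K$ when $i$ has the smallest variance, which gives (ii). With equal variances, $R_i^2/\sigma^2$ is uniform on $\{0,\dots,K-1\}$, which gives (iii).
\end{proof}

\subsection{Proof of Proposition \ref{pr:counter}}

\begin{proof}
We have $I_1(n)<0$ exactly when $|W_1(n)|<u(n):=\sqrt{n/r_1(n)}$. The function $u$ is increasing and of order $n^{1-\kappa/2}$, where $1-\kappa/2>1/2$. By the law of the iterated logarithm, $\sup_k|W_1(k)|/u(k+\nu)\to0$ almost surely as $\nu\to\infty$. So, for large $\nu$, the event $\{|W_1(n)-W_1(\nu)|<u(n)/2\text{ for all }n>\nu\}$ has positive probability. So has the independent event $\{|W_1(n)|<u(n)/2\text{ for all }n\leq\nu\}$. On their intersection, $I_1$ is always negative.

Independently, and with positive probability, the burn-in gives $I_j(B)>0$ for all $j\geq2$ and $|\bar x_3(B)-\gamma|<|\bar x_2(B)-\gamma|$. When all these events occur, only arm $1$ is sampled again.
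\end{proof}

\subsection{Proof of Theorem \ref{th:alloc}}

\begin{proof}
Fix $\eta\in(0,1)$. By Lemma \ref{le:good}, it suffices to show that $\max_j|N_j/N-\rho_j^*|\leq4K\eta$ on $G$. Suppose not. Both vectors sum to one, so there are arms $i\neq j$ with
\[
N_i/N>\rho_i^*+4\eta,\qquad N_j/N<\rho_j^*-4\eta .
\]
Put $n=N_i-1$ and $n'=\max\{N_j,\lceil\eta N\rceil\}$. Both lie in $[\eta N,N]$. Moreover $n\geq N(\rho_i^*+3\eta)$ and $n'\leq N(\rho_j^*-3\eta)$, so that
\begin{equation}
\label{eq:room}
(1-\eta)n\geq(1+\eta)N(\rho_i^*+\eta),\qquad(1+\eta)^2n'\leq N\rho_j^* .
\end{equation}
Lemma \ref{le:level} gives $\bar I_i(n)\leq L\leq\bar I_j(n')$. By (G1),
\begin{equation}
\label{eq:key}
\max\{\tilde E_i-\delta,f_i((1-\eta)n)\}\leq\max\{\tilde E_j+\delta,f_j((1+\eta)n')\}.
\end{equation}
Each $f_l$ is nondecreasing and satisfies $f_l((1+\eta)x)\geq\beta f_l(x)$. Together with (P1) and \eqref{eq:room}, this gives
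\[
f_j((1+\eta)n')\leq\min\{\lambda^*,\lambda^*/\beta\}.
\]

Suppose that $\rho_i^*=q_i(\lambda^*)$. By (P2) and \eqref{eq:room}, $f_i((1-\eta)n)>\max\{\lambda^*,\beta\lambda^*\}$. By (G3) and (P1), either $\tilde E_j=-\infty$ or $\tilde E_j+\delta<\beta E_j\leq\beta\lambda^*$. This contradicts \eqref{eq:key}.

Suppose instead that $\rho_i^*<q_i(\lambda^*)$. By (P3), $j\prec i$ and $E_i\geq\lambda^*$, so $E_i$ is finite. Then $\tilde E_i-\delta>\tilde E_j+\delta$ by (G4), and $\tilde E_i-\delta>E_i/\beta\geq\lambda^*/\beta$ by (G3). This again contradicts \eqref{eq:key}.
\end{proof}

\subsection{Proof of Corollary \ref{co:alloc}}

\begin{proof}
(i) Applying (P1) to an arm with $\rho_k^*\geq1/K$ gives $\lambda^*\geq cN^\omega d_{\min}^2-o(1)$, so $\lambda^*/\Lambda_N\to\infty$. Whp all entry levels are below $\lambda^*$. Then $\rho_j^*=q_j(\lambda^*)$ for all $j$. These numbers are positive and sum to one, so they are below one and $f_j(N\rho_j^*)=\lambda^*$.

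Let $\rho_j'=N^{-1}(\lambda^*/(Q_jd_j^2))^{1/\omega}$, which is proportional to $\tilde\rho_j$ and at most $\rho_j^*$. If $N\rho_j^*\geq1$, then $Q_jd_j^2(N\rho_j^*)^\omega=\lambda^*+O(1)$. So in all cases $\rho_j^*=\rho_j'(1+o(1))+O(1/N)$. Normalizing gives $\rho_j^*-\tilde\rho_j\to0$, and Theorem \ref{th:alloc} gives the first claim.

For the ranking, put $v_j=\max\{1,N(d_1/d_j)^{2/\omega}\}$. Lemma \ref{le:selected} and \eqref{eq:reverse} give $\widehat d_j-d_j=O_P(v_j^{-1/2})$. For $j<i$ we have $v_j\geq v_i$, so both estimation errors are $o_P(d_i-d_j)$.

(ii) Here all entry levels equal $\Lambda_N$, and $q_j(\lambda)=\min\{1,\lambda\sigma_j^2/(Nd_j^2)\}$ for $\lambda>0$. Hence $\lambda^*=\max\{\Lambda_N,N/H\}$, which gives the two descriptions of $\bm\rho^*$. For a fixed profile, $q_j(\lambda^*)\to\min\{1,\max(1,\theta)\tilde\rho_j\}$. If $\theta\leq1$, then $\bm\rho^*\to\tilde{\bm\rho}$. If $\theta>1$, the first arm in the order receives its full quota, whose limit exceeds its share under $\tilde{\bm\rho}$.

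(iii) Sufficiency follows from (i). If $d_{\min}=O(a_N)$ along a subsequence, then $\lambda^*\leq\max\{E_2,f_2(N)\}\leq\max\{E_2,C\}$ along it. By (P1), $\rho_1^*=0$ on the event $\{E_1>\max(E_2,C)\}$. This event has a fixed positive probability, while $\tilde\rho_1>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:corrected}}

\begin{proof}
The design samples the arm with the smallest value of $J_j(n)=I_j(n)+\log(n/\sigma_j^2)$. Let $\bar J_j(n)=\max_{B\leq m\leq n}J_j(m)$. The proof of Lemma \ref{le:level} applies to any index, and gives
\begin{equation}
\label{eq:balance}
\bar J_i(N_i-1)\leq\bar J_j(N_j)\qquad\text{whenever }N_i>B .
\end{equation}

(i) We have $J_i(n)\geq\log n-C$. Taking a most sampled arm as $i$ in \eqref{eq:balance} shows that $\bar J_j(N_j)\to\infty$, and hence $N_j\to\infty$, for every $j$. The strong law of large numbers gives the ranking.

(ii) Almost surely $J_j(n)\sim Q_jd_j^2n^\omega$, and so the same holds for $\bar J_j(n)$. Using \eqref{eq:balance} in both directions gives $Q_id_i^2N_i^\omega/(Q_jd_j^2N_j^\omega)\to1$.

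(iii) Put $\psi(n)=\sqrt{\log(N/n)}$. As in \citet{tao}, we use a confidence band which is wider at early times. Let $F_u$ be the event that $|\xi_j(n)|\leq u+\psi(n)/8$ for all $j$ and $n\leq N$. Applying \eqref{eq:third} on the blocks $(2^{-l-1}N,2^{-l}N]$ gives
\[
\P(F_u^c)\leq C\sum_{l\geq0}\bigl(u+\sqrt{l\log2}/8\bigr)^{-3}.
\]
This tends to zero as $u\to\infty$, uniformly in $N$ and $\bm\mu$. It therefore suffices to bound $\sqrt N(d_{\jh}-d_{\min})$ on $F_u$ by a constant depending on $u$.

Let $k$ be a most sampled arm and $n_k=N_k-1\geq N/(2K)$. For any $j$, \eqref{eq:balance} provides $n\in[B,N_j]$ with $J_j(n)\geq J_k(n_k)$. Hence $y_j(n)^2\geq y_k(n_k)^2+\psi(n)^2-C$, and so $y_j(n)\geq\{y_k(n_k)+\psi(n)\}/2-C$. Recall that $|y_j-s_j|\leq|\xi_j|$, that $s_j$ is nondecreasing and that $\psi$ decreases. On $F_u$ we obtain
\[
s_j(N_j)\geq\tfrac12s_k(n_k)+\tfrac38\psi(N_j)-2u-C,
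\]
and therefore
\[
\min\{s_j(N_j),y_j(N_j)\}\geq\tfrac12s_k(n_k)+\tfrac14\psi(N_j)-3u-C .
\]
Suppose that $N_j\leq\eta N$, where $\eta=\eta(u)$ is so small that the right side is at least $s_k(n_k)/2+1$. Dividing by $\sqrt{g_j(N_j)}\leq C(\eta N)^{\omega/2}$ gives
\[
\min\{d_j,\widehat d_j\}\geq c\,\eta^{-\omega/2}\bigl(d_k+N^{-\omega/2}\bigr).
\]
On the other hand, $\max\{d_k,\widehat d_k\}\leq d_k+C(u+1)N^{-1/2}$. Here $c$ and $C$ do not depend on $\eta$, and $\omega\leq1$. After decreasing $\eta(u)$ if necessary, arm $j$ can thus be neither a best arm nor the selected arm. Both of those arms have more than $\eta N$ patients, and so
\[
d_{\jh}-d_{\min}\leq2\max_j\sigma_j\,\frac{u+\sqrt{\log(1/\eta)}/8}{\sqrt{\eta N}} .\qedhere
\]
\end{proof}

For \eqref{eq:lower}, take $\bm\mu=(\gamma,\gamma+2\epsilon,\dots,\gamma+2\epsilon)$, and obtain $\bm\mu'$ by exchanging its first two entries. For any design, the Kullback--Leibler divergence between the two laws of the trial is
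\[
\mathrm{KL}=\sum_{j=1}^2\Ex_{\bm\mu}(N_j)\frac{2\epsilon^2}{\sigma_j^2}\leq\frac{2N\epsilon^2}{\min_j\sigma_j^2}
\]
\citep[Lemma 15.1]{ls}. The Bretagnolle--Huber inequality \citep[Theorem 14.2]{ls} gives $\P_{\bm\mu}(\jh\neq1)+\P_{\bm\mu'}(\jh=1)\geq\frac12e^{-\mathrm{KL}}$. Each of these two probabilities is at most $\Err_N(\epsilon)$.

\end{document}
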